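\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\widehat{\theta}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inter}{\operatorname{int}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of the Bernstein--von Mises Theorem for DFD-BETEL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DFD-BETEL, due to Wang, Pati and Bhattacharya, is a posterior for discrete unnormalized models built from the discrete Fisher divergence and the exponentially tilted empirical likelihood. Its calibration rests on a Bernstein--von Mises theorem, whose proof imports a likelihood expansion and a localization bound from earlier work. In this note, we prove the same theorem from the strong law of large numbers, convexity and dominated convergence. The arithmetic--geometric mean inequality bounds the rescaled likelihood by $Ce^{-c\|h\|}$ throughout a fixed neighborhood of the target. Only a pointwise limit is then needed, and neither the likelihood nor its Lagrange multiplier is differentiated. The proof uses only two moments of the estimating function and does not use the local feasibility assumption. The same bound also covers the geometric example of the original paper, in which we show that the separation assumption of the theorem fails.
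\end{abstract}

\section{Introduction}

A discrete model $p(x;\theta)=q(x;\theta)/Z(\theta)$ is hard to fit by likelihood methods when the sum $Z(\theta)$ cannot be computed. The discrete Fisher divergence (DFD; \citealp{matsubara2024}) is a loss in which $Z(\theta)$ cancels. \citet{wang2026dfd} insert its gradient into the exponentially tilted empirical likelihood (ETEL; \citealp{schennach2005}) and call the resulting posterior DFD-BETEL. Their main result is a Bernstein--von Mises (BvM) theorem: the posterior approaches, in total variation, a normal law centered at the DFD estimator with sandwich covariance. The difficulty is that ETEL is defined through an implicit Lagrange multiplier that appears in an exponent, while the hypotheses provide only polynomial moments.

\paragraph{Related literature.}
\citet{chib2018} proved a BvM theorem for Bayesian ETEL by adapting the classical parametric argument. \citet{wang2026sme} carry that argument over to score matching by analyzing the Hessian of the log-ETEL. \citet{wang2026dfd} quote from \citet{chib2018} both a uniform local expansion and a bound on the posterior mass at intermediate distances from the target. The closest other result is that of \citet{yiu2020}, who also center the posterior at the root of an estimating equation. They work under stronger smoothness and integrability conditions, and they derive, rather than assume, a bound of order $e^{-\epsilon\sqrt n}$ on the likelihood ratio at a fixed distance from the root. Further results give higher-order expansions \citep{zhong2016}, rates of convergence \citep{tang2022}, and versions for regularized ETEL \citep{kim2023} and ordinary empirical likelihood \citep{sueishi2024}.

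The tools used below are known. Our upper bound is the weak duality inequality for empirical likelihood \citep{owen2001}. Testing a dual problem with a small multiplier in the direction of the sample moment is a device from consistency proofs such as that of \citet{newey2004}. Our pointwise limit is an ETEL version of the usual quadratic approximation for triangular arrays \citep{owen2001,hjort2009}, proved by the convexity argument of \citet{hjort1993}. Proving a BvM theorem along a fixed data sequence by dominated convergence is the approach of \citet{miller2021}, among others.

\paragraph{Contributions.}
We combine these tools into a short, self-contained proof of Theorem~1 of \citet{wang2026dfd}. The simplification is to dominate the rescaled posterior by an exponential function instead of a Gaussian one. The exponential bound holds for \emph{any} weights that satisfy the moment constraint, so it requires no information about the multiplier. It removes the intermediate region from the proof, together with the need for a uniform local expansion. As a by-product, we obtain an almost sure version of the theorem under conditions that can be checked directly.

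\section{Methodology}
\label{sec:method}

\paragraph{Problem Formulation.}
We recall the setting of \citet{wang2026dfd}. The data $x_1,x_2,\ldots$ are i.i.d.\ with law $P$ on $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_m$. Each factor is order-isomorphic to a subset of $\mathbb Z$, so $\mathcal X$ is countable. The working model $p(\cdot;\theta)$, $\theta\in\Theta\subset\R^p$, need not contain $P$. We write $Pf$ for the expectation of $f$ and $P_nf=n^{-1}\sum_{i=1}^nf(x_i)$.

\paragraph{Discrete Fisher Divergence.}
Let $x^{j-}$ and $x^{j+}$ be the points obtained by moving coordinate $j$ of $x$ one step down and one step up. Steps are cyclic in a finite coordinate, and a count below zero has mass zero. The DFD loss and its first two derivatives are
\[
\varphi_\theta(x)=\sum_{j=1}^m\left\{\left(\frac{q(x^{j-};\theta)}{q(x;\theta)}\right)^2-2\,\frac{q(x;\theta)}{q(x^{j+};\theta)}\right\},
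\qquad
g_\theta=\nabla_\theta\varphi_\theta,
\qquad
G_\theta=\frac{\partial g_\theta}{\partial\theta^\top}.
\]
The target $\theta^*$ minimizes $J(\theta)=P\varphi_\theta$ over $\Theta$, and the sample DFD estimator $\hth$ minimizes $P_n\varphi_\theta$ over $\Theta$. The particular form of $\varphi_\theta$ plays no role in the proof.

\subsection{DFD-BETEL}

It is convenient to define the ETEL ratio for arbitrary vectors $z_1,\ldots,z_n\in\R^p$. If the origin is not an interior point of their convex hull, set $R(z_1,\ldots,z_n)=0$. Otherwise set $R(z_1,\ldots,z_n)=\prod_{i=1}^n(n\omega_i)$, where $\omega$ minimizes $\sum_i\omega_i\log(n\omega_i)$ subject to
\begin{equation}
\label{eq:constraints}
\omega_i\ge0,\qquad \sum_i\omega_i=1,\qquad \sum_i\omega_iz_i=0.
\end{equation}
Multiplying all the $z_i$ by the same nonzero scalar does not change $R$. Whenever $\lambda$ minimizes $u\mapsto\sum_ie^{u^\top z_i}$, the optimal weights are \citep{schennach2005}
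\begin{equation}
\label{eq:tilt}
\omega_i=\frac{e^{\lambda^\top z_i}}{\sum_je^{\lambda^\top z_j}}.
\end{equation}
Indeed, these weights satisfy \eqref{eq:constraints} by the first-order condition for $\lambda$. Since $\log\omega_i$ is affine in $z_i$, any other solution $v$ of \eqref{eq:constraints} has $\sum_iv_i\log(nv_i)-\sum_i\omega_i\log(n\omega_i)=\sum_iv_i\log(v_i/\omega_i)>0$.

Put $R_n(\theta)=R(g_\theta(x_1),\ldots,g_\theta(x_n))$. The ETEL function is $L(\theta)=n^{-n}R_n(\theta)$, so the DFD-BETEL posterior for a prior density $\pi$ on $\Theta$ is
\begin{equation}
\label{eq:posterior}
\pi(\theta\mid x_{1:n})=\frac{\pi(\theta)R_n(\theta)}{\int_\Theta\pi(\eta)R_n(\eta)\,d\eta}.
\end{equation}
As in the original paper, these definitions presuppose that $g_\theta$ is defined on $\Theta$ and that $R_n$ and $\hth$ are measurable. We extend $\pi$ and $R_n$ by zero outside $\Theta$.

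\section{Theoretical Properties}
\label{sec:theory}

Let $\Delta=P(g_{\theta^*}g_{\theta^*}^\top)$ and $\Gamma=PG_{\theta^*}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. The following are the four hypotheses of \citet{wang2026dfd} in the present notation.

\begin{assumption}[Identification]
\label{ass:id}
$\Theta$ is compact, $\theta\mapsto\varphi_\theta(x)$ is continuous for every $x$, and $P\sup_\Theta|\varphi_\theta|<\infty$. The minimum of $J$ is attained only at $\theta^*$, and $\theta^*\in\inter\Theta$.
\end{assumption}

\begin{assumption}[Local regularity]
\label{ass:reg}
On some open set $\mathcal N\ni\theta^*$, the map $\theta\mapsto\varphi_\theta(x)$ is $C^2$ for every $x$. In addition, $P\sup_{\mathcal N}\|G_\theta\|<\infty$, and $P\sup_{\mathcal N}\|g_\theta\|^\alpha<\infty$ for some $\alpha>2$.
\end{assumption}

\begin{assumption}[Nonsingularity]
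\label{ass:nonsing}
Both $\Delta$ and $\Gamma$ are invertible.
\end{assumption}

\begin{assumption}[Prior and ETEL regularity]
\label{ass:post}
\textup{(a)} The prior density is continuous at $\theta^*$, and $\pi(\theta^*)>0$.
\textup{(b)} To each $\delta>0$ corresponds an $\epsilon>0$ for which
\[
\mathbb P\Big\{\sup_{\|\theta-\theta^*\|>\delta}R_n(\theta)\le e^{-n\epsilon}R_n(\theta^*)\Big\}\to1.
\]
\textup{(c)} With probability tending to one, for all $\theta$ in a fixed neighborhood of $\theta^*$, the origin is interior to the convex hull of the $g_\theta(x_i)$ and the corresponding multiplier in \eqref{eq:tilt} exists and is unique.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~1]{wang2026dfd}}]
\label{thm:bvm}
Let Assumptions~\ref{ass:id}--\ref{ass:post} hold, and put $\Sigma=(\Gamma^\top\Delta^{-1}\Gamma)^{-1}=\Gamma^{-1}\Delta\Gamma^{-\top}$. Then, with $B$ ranging over the Borel subsets of $\R^p$,
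\begin{equation}
\label{eq:bvm}
\sup_B\Big|\pi\big(\sqrt n(\theta-\hth)\in B\mid x_{1:n}\big)-N(0,\Sigma)(B)\Big|\longrightarrow0
\end{equation}
in probability.
\end{theorem}

The complete proof is in Appendix~\ref{app:proofs}. It works with $\alpha=2$ and makes no use of Assumption~\ref{ass:post}(c). Its main step is that, by \eqref{eq:constraints}, the numbers $n\omega_i(1+u^\top z_i)$ have average one for every $u\in\R^p$. When they are nonnegative, their product is therefore at most one. A suitable choice of $u$ turns this into
\begin{equation}
\label{eq:envelope}
R_n(\theta)\le C\exp\big(-\sqrt n\,\|P_ng_\theta\|\big)\le C\exp\big(-c\sqrt n\,\|\theta-\hth\|\big)
\end{equation}
on a fixed ball around $\theta^*$. In the variable $h=\sqrt n(\theta-\hth)$, the right side is integrable and free of $n$. It remains to find the limit of $R_n(\hth+h/\sqrt n)$ for one $h$ at a time, which takes only the Taylor expansion of $e^t$.

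The first inequality in \eqref{eq:envelope} also gives a bound of the type obtained by \citet{yiu2020} far from $\theta^*$. This yields a version of the theorem without Assumption~\ref{ass:post}(b).

\begin{corollary}[Almost sure version]
\label{cor:as}
Let Assumptions~\ref{ass:id}--\ref{ass:nonsing} and \ref{ass:post}\textup{(a)} hold. Suppose that $\theta\mapsto g_\theta(x)$ is continuous on $\Theta$ for every $x$, that $P\sup_\Theta\|g_\theta\|^2<\infty$, and that $Pg_\theta\ne0$ for $\theta\ne\theta^*$. Then \eqref{eq:bvm} holds almost surely.
\end{corollary}

\paragraph{Comparison with the Earlier Proof.}
\citet{wang2026dfd} follow the scheme of \citet{chib2018} and divide the parameter space into three regions. For $\|h\|\le K$ they differentiate the multiplier and invoke a uniform quadratic expansion. For $\|h\|>K$ and $\|\theta-\theta^*\|\le\delta$ they invoke a localization bound, and they then let $n\to\infty$ followed by $K\to\infty$. Here the two quoted results are replaced by Lemmas~\ref{lem:bound} and~\ref{lem:limit}, which are deterministic statements about vectors and are proved in full. There is no cutoff $K$, no implicit differentiation and no central limit theorem. The multiplier is examined only at a fixed $h$. The outer region is treated as in the original paper.

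The example in Section~3 of \citet{wang2026dfd} shows why an exponential envelope suits the problem. A Poisson model with $\Theta=[10^{-6},10]$ and a truncated $\operatorname{Gamma}(1,1)$ prior is fitted to data with $P\{x\}=2^{-(x+1)}$, $x=0,1,\ldots$. Then
\[
g_\theta(x)=2\theta^{-3}\{\theta(x+1)-x^2\},\qquad Pg_\theta=2\theta^{-3}(2\theta-3),\qquad \theta^*=3/2.
\]
All moments of $x$ are finite, $\Gamma=32/27$ and $\Delta=128/9$, so the hypotheses of Corollary~\ref{cor:as} hold. However, Appendix~\ref{app:example} shows that
\begin{equation}
\label{eq:slow}
n^{-1}\log R_n(\theta)\to0\quad\text{almost surely, for each }\theta\in(3/2,10].
\end{equation}
Hence Assumptions~\ref{ass:id}--\ref{ass:nonsing} do not imply a Gaussian bound $R_n(\theta)\le C\exp(-cn\|\theta-\hth\|^2)$ on any fixed neighborhood of $\theta^*$. Since $R_n(\theta^*)\le1$, \eqref{eq:slow} also shows that Assumption~\ref{ass:post}(b) fails, so Theorem~\ref{thm:bvm} does not apply to this example. The conclusion drawn there, a normal limit with $\Sigma=81/8$, is nevertheless correct by Corollary~\ref{cor:as}.

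\section{Conclusion}

The BvM theorem for DFD-BETEL follows by dominated convergence from one inequality and one pointwise limit. The inequality uses only the moment constraint, and exponential tilting enters only in the limit. To treat another choice of weights satisfying the same constraint, it is therefore enough to prove the analogue of Lemma~\ref{lem:limit}. The argument does not give a rate of convergence.

\section*{AI Use Statement}
This note, including its proofs, was written by an AI model.

\clearpage
\appendix
\section*{Supplementary Materials}

\section{Theoretical Results and Proofs}
\label{app:proofs}

\subsection{Consistency of the Sample DFD Estimator and Sample Moments}

We begin with standard consequences of the strong law. Suppose that $f_\theta(x)$ is continuous in $\theta$ on a compact set $K$ and that $H=\sup_K\|f_\theta\|$ is integrable. Then $Pf_\theta$ is continuous by dominated convergence. Since $\mathcal X$ is countable, the argument of \citet{scheffe1947} gives the uniform strong law: almost surely,
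\begin{equation}
\label{eq:ulln}
\begin{aligned}
\sup_K\|P_nf_\theta-Pf_\theta\|
&\le\sum_xH(x)\big|P_n\{x\}-P\{x\}\big|\\
&=P_nH-PH+2\sum_xH(x)\big(P\{x\}-P_n\{x\}\big)^+\longrightarrow0.
\end{aligned}
\end{equation}
Here $P_nH\to PH$ and $P_n\{x\}\to P\{x\}$ for all $x$ by the strong law, and the terms of the last sum are dominated by $H(x)P\{x\}$.

Choose $c>0$ such that $\|\Gamma v\|\ge2c\|v\|$ for all $v$. Both $\pi$ and $PG_\theta$ are continuous at $\theta^*$. We may therefore fix a closed ball $U\subset\mathcal N\cap\inter\Theta$, with center $\theta^*$ and radius $\delta>0$, such that
\[
\sup_U\pi<\infty,\qquad \sup_U\|PG_\theta-\Gamma\|<c.
\]
Write $F=\sup_U\|g_\theta\|$, so that $PF^2<\infty$, and put $\theta_{n,h}=\hth+h/\sqrt n$.

\begin{lemma}
\label{lem:sample}
The following statements hold on a single event of probability one.
\begin{enumerate}
\item[\textup{(i)}] $\hth\to\theta^*$.
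\item[\textup{(ii)}] $P_nF^2\to PF^2$ and $\max_{i\le n}F(x_i)/\sqrt n\to0$.
\item[\textup{(iii)}] For all large $n$, $\|P_ng_\theta\|\ge c\|\theta-\hth\|$ for every $\theta\in U$.
\item[\textup{(iv)}] For every $h\in\R^p$, $\sqrt n\,P_ng_{\theta_{n,h}}\to\Gamma h$ and $P_n(g_{\theta_{n,h}}g_{\theta_{n,h}}^\top)\to\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work on the event where $P_nF^2\to PF^2$ and \eqref{eq:ulln} holds for $\varphi_\theta$ on $\Theta$ and for $G_\theta$ and $g_\theta g_\theta^\top$ on $U$.

We have $J(\hth)-J(\theta^*)\le2\sup_\Theta|P_n\varphi_\theta-J(\theta)|\to0$. Every limit point of $\hth$ in the compact set $\Theta$ thus minimizes the continuous function $J$, which proves (i). Next, $F(x_n)^2/n=P_nF^2-\frac{n-1}{n}P_{n-1}F^2\to0$, which implies $\max_{i\le n}F(x_i)^2/n\to0$ and proves (ii).

For large $n$, the minimizer $\hth$ lies in $U\subset\inter\Theta$, so $P_ng_{\hth}=0$. Hence, for $\theta\in U$,
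\[
P_ng_\theta=\Gamma_n(\theta)(\theta-\hth),
\qquad
\Gamma_n(\theta)=\int_0^1P_nG_{\hth+t(\theta-\hth)}\,dt.
\]
By \eqref{eq:ulln} and the choice of $U$, we have $\sup_U\|\Gamma_n(\theta)-\Gamma\|\le c$ for large $n$, which gives (iii). Finally, $\hth$ and $\theta_{n,h}$ both tend to $\theta^*$. Uniform convergence to continuous limits then gives $\Gamma_n(\theta_{n,h})\to\Gamma$ and $P_n(g_{\theta_{n,h}}g_{\theta_{n,h}}^\top)\to\Delta$, which proves (iv).
\end{proof}

\subsection{Proof of the Bernstein--von Mises Theorem}

The next two lemmas involve no probability. The first supplies the dominating function, and the second supplies the pointwise limit.

\begin{lemma}
\label{lem:bound}
For any $z_1,\ldots,z_n\in\R^p$, we have $R(z_1,\ldots,z_n)\le1$. If $\max_i\|z_i\|\le1/2$, then also
\[
R(z_1,\ldots,z_n)\le\exp\Big(\sum_i\|z_i\|^2-\Big\|\sum_iz_i\Big\|\Big).
\]
\end{lemma}

\begin{proof}
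We may assume $R>0$. Let $u$ satisfy $1+u^\top z_i\ge0$ for all $i$. By \eqref{eq:constraints}, the nonnegative numbers $n\omega_i(1+u^\top z_i)$ have average one. The arithmetic--geometric mean inequality gives
\[
R(z_1,\ldots,z_n)\prod_i(1+u^\top z_i)\le1.
\]
For the first claim, take $u=0$. For the second, take a unit vector $u$ with $u^\top\sum_iz_i=\|\sum_iz_i\|$, and use $1+t\ge e^{t-t^2}$ for $|t|\le1/2$.
\end{proof}

\begin{lemma}
\label{lem:limit}
Let $z_1,\ldots,z_n\in\R^p$ depend on $n$ in such a way that
\[
\max_i\|z_i\|\to0,\qquad\sum_iz_i\to b,\qquad\sum_iz_iz_i^\top\to\Delta,
\]
where $\Delta$ is positive definite. Then $R(z_1,\ldots,z_n)\to\exp(-\tfrac12b^\top\Delta^{-1}b)$.
\end{lemma}

\begin{proof}
We have $|e^t-1-t-t^2/2|\le|t|^3$ for $|t|\le1$, and $\sum_i\|z_i\|^3\le\max_i\|z_i\|\sum_i\|z_i\|^2\to0$. Hence, uniformly for $u$ in bounded sets,
\[
M_n(u):=\sum_i\big(e^{u^\top z_i}-1\big)\longrightarrow M(u):=u^\top b+\tfrac12u^\top\Delta u.
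\]
The unique minimizer of $M$ is $u_*=-\Delta^{-1}b$. For large $n$ the $z_i$ span $\R^p$, so $M_n$ is strictly convex. Given $r>0$, for large $n$ we also have $M_n>M_n(u_*)$ on the sphere $\|u-u_*\|=r$. Then $M_n$ has a local minimizer $u_n$ inside that sphere, and by strict convexity $u_n$ is its unique global minimizer. As $r$ is arbitrary, $u_n\to u_*$.

For such $n$, the origin is interior to the convex hull of the $z_i$. Otherwise some $v\ne0$ would satisfy $v^\top z_i\le0$ for all $i$, and $u_n+v$ would be a second minimizer. Formula \eqref{eq:tilt} now gives $n\omega_i=e^{u_n^\top z_i}/\{1+M_n(u_n)/n\}$, and therefore
\[
\log R(z_1,\ldots,z_n)=u_n^\top\sum_iz_i-n\log\Big(1+\frac{M_n(u_n)}{n}\Big)
\longrightarrow u_*^\top b-M(u_*)=-\tfrac12b^\top\Delta^{-1}b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
The posterior density of $h=\sqrt n(\theta-\hth)$ and the $N(0,\Sigma)$ density are proportional, respectively, to
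\[
k_n(h)=\pi(\theta_{n,h})R_n(\theta_{n,h})
\qquad\text{and}\qquad
k(h)=\pi(\theta^*)\exp\big(-\tfrac12h^\top\Sigma^{-1}h\big).
\]
Let $U_n=\{h:\theta_{n,h}\in U\}$, and fix a data sequence in the event of Lemma~\ref{lem:sample}. For $h\in U_n$, put $z_i=g_{\theta_{n,h}}(x_i)/\sqrt n$. Then $R_n(\theta_{n,h})=R(z_1,\ldots,z_n)$, and
\[
\|z_i\|\le\frac{F(x_i)}{\sqrt n},
\qquad
\sum_iz_i=\sqrt n\,P_ng_{\theta_{n,h}},
\qquad
\sum_iz_iz_i^\top=P_n\big(g_{\theta_{n,h}}g_{\theta_{n,h}}^\top\big).
\]
By (ii), (iii) and Lemma~\ref{lem:bound}, for all large $n$,
\[
k_n(h)\one_{U_n}(h)\le\Big(\sup_U\pi\Big)\exp\big(PF^2+1-c\|h\|\big)\qquad\text{for every }h\in\R^p.
\]
For fixed $h$, (i) shows that $h\in U_n$ eventually and that $\pi(\theta_{n,h})\to\pi(\theta^*)$. By (ii) and (iv), Lemma~\ref{lem:limit} applies with $b=\Gamma h$, so $k_n(h)\one_{U_n}(h)\to k(h)$. Dominated convergence yields
\begin{equation}
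\label{eq:inside}
\int|k_n\one_{U_n}-k|\,dh\to0\qquad\text{almost surely.}
\end{equation}
Since the prior has mass one, the remaining part of $k_n$ satisfies
\begin{equation}
\label{eq:outside}
\int_{U_n^c}k_n\,dh=n^{p/2}\int_{\Theta\setminus U}\pi R_n\,d\theta\le n^{p/2}\sup_{\Theta\setminus U}R_n.
\end{equation}
By Assumption~\ref{ass:post}(b) and $R_n(\theta^*)\le1$, the right side is at most $n^{p/2}e^{-n\epsilon}$ with probability tending to one. Thus $\int|k_n-k|\to0$ in probability.

Finally, $\int k>0$. By \eqref{eq:inside} and $R_n\le1$, almost surely $0<\int k_n<\infty$ for all large $n$, so the posterior is well defined. The left side of \eqref{eq:bvm} then equals
\[
\frac12\int\left|\frac{k_n}{\int k_n}-\frac{k}{\int k}\right|dh\le\frac{\int|k_n-k|}{\int k},
\]
which tends to zero in probability.
\end{proof}

\section{Additional Results}

Nothing in this section is needed for Theorem~\ref{thm:bvm}.

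\subsection{Almost Sure Convergence}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
The proof of \eqref{eq:inside} used only Assumptions~\ref{ass:id}--\ref{ass:nonsing} and \ref{ass:post}(a). It therefore suffices to show that the right side of \eqref{eq:outside} tends to zero almost surely. The continuous function $\|Pg_\theta\|$ has a positive minimum $2a$ on the compact set $\Theta\setminus\inter U$. By \eqref{eq:ulln}, almost surely $\|P_ng_\theta\|\ge a$ on this set for all large $n$. The proof of Lemma~\ref{lem:sample}(ii) applies equally to $\overline F=\sup_\Theta\|g_\theta\|$. Lemma~\ref{lem:bound}, with $z_i=g_\theta(x_i)/\sqrt n$, then gives for all large $n$
\[
n^{p/2}\sup_{\Theta\setminus U}R_n\le n^{p/2}\exp\big(P\overline F^2+1-a\sqrt n\big)\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{The Geometric Example}
\label{app:example}

\begin{proof}[Proof of \eqref{eq:slow}]
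Fix $\theta\in(3/2,10]$ and put $y(x)=x^2-\theta(x+1)$, a nonzero multiple of $g_\theta(x)$. The variable $y$ takes both signs with positive probability. Almost surely, for large $n$, the origin is therefore interior to the convex hull of the $y(x_i)$, and the convex function $m_n(t)=P_ne^{ty}$ has a unique minimizer $t_n$.

Since $m_n'(0)=P_ny\to3-2\theta<0$, we have $t_n>0$ eventually. For every rational $t>0$, $Pe^{ty}=\infty$, so $m_n(t)\to\infty$ almost surely. As $m_n(0)=1$, convexity forces $t_n<t$ eventually. Hence $t_n\to0$ almost surely. Using Lemma~\ref{lem:bound}, formula \eqref{eq:tilt} and $m_n(t_n)\le1$, we obtain
\[
0\ge n^{-1}\log R_n(\theta)=t_nP_ny-\log m_n(t_n)\ge t_nP_ny\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
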